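\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ball}{\mathcal{B}(z^*,\delta)}

\begin{document}

\title{A short proof of the error bound for structured modified Newton directions in interior-point methods for quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study primal-dual interior-point methods for quadratic programs in which a Newton step is followed by a step computed with a low-rank update of the old Jacobian. Ek and Forsgren proved that the second direction is within $\mathcal{O}(\mu^2)$ of the Newton direction, where $\mu$ is the barrier parameter, and within $\mathcal{O}(\mu^3)$ if both steps use the same barrier parameter. We give a short algebraic proof of their theorem, with the same constants. It needs no barrier trajectory, implicit function theorem, singular value decomposition or Neumann series. The resulting bound is slightly stronger: a denominator disappears, the remainder is explicit, and one hypothesis becomes a conclusion. An example shows that both orders are attained.
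\end{abstract}

\section{Introduction}
The problem considered in this note is the quadratic program
\begin{equation} \tag{IQP} \label{eq:IQP}
\begin{array}{cl}
\text{minimize} & \frac12 x^THx+c^Tx\\
\text{subject to} & Ax\ge b,
\end{array}
\end{equation}
with $H\in\mathbb{R}^{n\times n}$ symmetric, $A\in\mathbb{R}^{m\times n}$, $c\in\mathbb{R}^n$ and $b\in\mathbb{R}^m$. A primal-dual interior-point method applies Newton's method to the optimality conditions of \eqref{eq:IQP}, perturbed by a barrier parameter $\mu$. Since the Jacobian is costly to factorize, it is attractive to let one factorization serve for several iterations.

Gondzio and Sobral do so by means of Broyden updates \cite{GS19}, and have obtained complexity bounds for linear programs \cite{GS22}. Ek and Forsgren \cite{EF} instead refresh the $r$ rows of the Jacobian that have changed the most. Their main theorem \cite[Theorem~3.1]{EF} bounds the distance between the resulting direction and the Newton direction. Its proof, the only one we know of, compares the iterates with three points on the barrier trajectory and expands the inverse of the modified Jacobian in a Neumann series.

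We prove the theorem from the fact that the equations are quadratic. The distance to the solution, the first Newton step and the second Newton step are then each given exactly by an inverse Jacobian applied to a known vector. The first two formulas show that the modified Jacobian is the true Jacobian at a point close to the solution, so that its inverse is bounded from the outset. The third formula gives the two terms of the error bound.

Section~\ref{sec:background} sets up the equations and the assumption. Section~\ref{sec:main} contains the proof, an example and a comparison with previous work, and Section~\ref{sec:conclusion} concludes. A standard nonsingularity lemma is proved in the Appendix, so that no result is taken from elsewhere.

\subsection{Notation}
The notation is kept close to that of \cite{EF}. Vector norms are Euclidean and matrix norms are the induced ones. We write $u\cdot v$ for the component-wise product, $e$ for the vector of $m$ ones and $e_i$ for the $i$th unit vector. A triplet $z=(x,\lambda,s)$ is regarded as a column vector in $\mathbb{R}^{n+2m}$, and $\tilde e=(0,0,e)$. Newton directions carry a hat. The symbols $\mathcal{O}$ and $\Theta$ refer to $\mu\to0$.

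\section{Background} \label{sec:background}
With multipliers $\lambda$ and slack variables $s$, the perturbed optimality equations are $F_\mu(z)=0$. The function and its Jacobian are
\[
F_\mu(z)=\begin{pmatrix} Hx+c-A^T\lambda\\ Ax-s-b\\ \lambda\cdot s-\mu e\end{pmatrix},
\qquad
F'(z)=\begin{pmatrix} H&-A^T&0\\ A&0&-I\\ 0&S&\Lambda\end{pmatrix},
\]
where $S=\operatorname{diag}(s)$ and $\Lambda=\operatorname{diag}(\lambda)$. For all $\mu$, $\nu$, $z$ and $\Delta z=(\Delta x,\Delta\lambda,\Delta s)$,
\begin{subequations}
\begin{align}
F_\nu(z)&=F_\mu(z)+(\mu-\nu)\tilde e, \label{eq:shift}\\
F_\mu(z+\Delta z)&=F_\mu(z)+F'(z)\Delta z+(0,0,\Delta\lambda\cdot\Delta s) \label{eq:expand}\\
&=F_\mu(z)+F'(z+\tfrac12\Delta z)\Delta z. \label{eq:midpoint}
\end{align}
\end{subequations}
The first identity is immediate, and the other two are seen by multiplying out $(\lambda+\Delta\lambda)\cdot(s+\Delta s)$.

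The analysis takes place in a ball $\ball=\{z:\|z-z^*\|<\delta\}$ around a solution of the following kind.

\begin{assumption}[Strict local minimizer] \label{ass}
The point $z^*=(x^*,\lambda^*,s^*)$ satisfies $F_0(z^*)=0$, $\lambda^*\ge0$, $s^*\ge0$ and $\lambda^*+s^*>0$. The submatrix $A_{\mathcal A}$ of $A$ with row indices $\mathcal A=\{i:s_i^*=0\}$ has linearly independent rows, and $H$ is positive definite on its nullspace.
\end{assumption}

\begin{lemma} \label{lem:nonsingular}
Under Assumption~\ref{ass}, there are $\delta>0$ and $M>0$ such that $F'(w)^{-1}$ exists and $\|F'(w)^{-1}\|\le M$ for every $w\in\ball$.
\end{lemma}
\begin{proof}
This is well known; the usual argument is given in the Appendix.
\end{proof}

Fix any such $\delta$ and $M$, and let
\[
C_3=\sup_{w\in\ball}\|F'(w)^{-1}\tilde e\|\le M\sqrt m .
\]
Since $\partial F_\mu/\partial\mu=-\tilde e$, these are the constants of \cite{EF}.\footnote{We follow the revised text of \cite{EF}, in which $C_3$ is a supremum and regularity is assumed. Regularity is understood as full row rank of $A_{\mathcal A}$, which is how it is used in \cite[Section~4.3]{EF}.} From here on, Assumption~\ref{ass} enters only through Lemma~\ref{lem:nonsingular} and the equation $F_0(z^*)=0$. Positivity of $\lambda$ and $s$ at the iterates is not needed.

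\section{The error of the modified Newton direction} \label{sec:main}
We first recall the two steps considered in \cite{EF}. Let $\mu>0$, $\mu^+=\sigma\mu$ and $\mu^{++}=\sigma^+\mu^+$, with $0<\sigma<1$ and $0<\sigma^+\le1$. From $z\in\ball$, take the Newton step
\begin{equation} \label{eq:first}
F'(z)\Delta\hat z=-F_{\mu^+}(z),\qquad z^+=z+\Delta\hat z .
\end{equation}
Put $d_i=\big((\Delta\hat\lambda_i)^2+(\Delta\hat s_i)^2\big)^{1/2}$ and number the constraints so that $d_1\ge\dots\ge d_m$, with ties broken arbitrarily. For $0\le r<m$, the modified Jacobian of \cite[Proposition~3.1]{EF} is
\begin{equation} \label{eq:update}
B^+=F'(z)+U_*,\qquad
U_*=\sum_{i=1}^r e_{n+m+i}\big(\Delta\hat s_i\,e_{n+i}+\Delta\hat\lambda_i\,e_{n+m+i}\big)^T .
\end{equation}
The Newton direction $\Delta\hat z^+$ and the modified Newton direction $\Delta z^+$ at $z^+$ are given by
\begin{equation} \label{eq:second}
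F'(z^+)\Delta\hat z^+=-F_{\mu^{++}}(z^+)=B^+\Delta z^+ .
\end{equation}

Two facts, both noted in \cite{EF}, can be read off from \eqref{eq:update}. Let $\bar z^+$ be $z^+$ with the pairs $(\lambda_i^+,s_i^+)$, $i>r$, reset to $(\lambda_i,s_i)$, and let $E^+=F'(z^+)-B^+$. Then
\begin{equation} \label{eq:facts}
B^+=F'(\bar z^+)\qquad\text{and}\qquad \|E^+\|=d_{r+1}.
\end{equation}
The first holds entry by entry. For the second, $E^+$ is the sum in \eqref{eq:update} taken over $i>r$. Its rows have disjoint supports, so $E^+(E^+)^T$ is diagonal, with largest entry $d_{r+1}^2$.

The following lemma bounds the first step and the distance to the solution by one and the same estimate.

\begin{lemma} \label{lem:location}
Under Assumption~\ref{ass}, let $z\in\ball$ satisfy $\|F_\mu(z)\|\le C\mu$, and put $K=MC+C_3$. Then $\|\Delta\hat z\|\le K\mu$ and $\|z-z^*\|\le K\mu$.
\end{lemma}
\begin{proof}
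By \eqref{eq:first}, and by \eqref{eq:midpoint} applied to $F_0$ between $z^*$ and $z$,
\[
-\Delta\hat z=F'(z)^{-1}F_{\mu^+}(z),\qquad
z-z^*=F'\big(\tfrac12(z+z^*)\big)^{-1}F_0(z).
\]
Both vectors have the form $F'(w)^{-1}F_\nu(z)$ with $w\in\ball$ and $0\le\nu\le\mu$. By \eqref{eq:shift}, such a vector has norm at most $MC\mu+C_3(\mu-\nu)\le K\mu$.
\end{proof}

We can now prove the error bound.

\begin{theorem} \label{thm:main}
Under the conditions of Lemma~\ref{lem:location}, let $0<\mu<\delta/(2K)$. Then $z^+\in\ball$, the matrix $B^+$ is nonsingular, and
\begin{equation} \label{eq:main}
\|\Delta\hat z^+-\Delta z^+\|\le M d_{r+1}\Big(C_3(1-\sigma^+)\sigma\mu+\tfrac12MK^2\mu^2\Big).
\end{equation}
\end{theorem}
\begin{proof}
Both $z^+$ and $\bar z^+$ are within $\|\Delta\hat z\|$ of $z$. By Lemma~\ref{lem:location} they are within $2K\mu<\delta$ of $z^*$. Hence $F'(z^+)$ and $B^+=F'(\bar z^+)$ have inverses of norm at most $M$.

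By \eqref{eq:shift}, \eqref{eq:expand} and \eqref{eq:first}, the residual at $z^+$ is
\begin{equation} \label{eq:residual}
F_{\mu^{++}}(z^+)=(1-\sigma^+)\sigma\mu\,\tilde e+(0,0,\Delta\hat\lambda\cdot\Delta\hat s).
\end{equation}
The last term has norm at most $\|\Delta\hat\lambda\|\,\|\Delta\hat s\|\le\frac12\|\Delta\hat z\|^2\le\frac12K^2\mu^2$. Multiplication by $F'(z^+)^{-1}$ therefore gives
\begin{equation} \label{eq:newton}
\|\Delta\hat z^+\|\le C_3(1-\sigma^+)\sigma\mu+\tfrac12MK^2\mu^2 .
\end{equation}
Finally, \eqref{eq:second} says that $B^+(\Delta z^+-\Delta\hat z^+)=E^+\Delta\hat z^+$. With \eqref{eq:facts} we get $\|\Delta\hat z^+-\Delta z^+\|\le Md_{r+1}\|\Delta\hat z^+\|$, and \eqref{eq:main} follows.
\end{proof}

The theorem of Ek and Forsgren is obtained by weakening \eqref{eq:main}. In their statement, $(0,\hat\mu]$ is an interval on which the barrier trajectory exists, $z$ is close to that trajectory, and $z^+\in\ball$ is assumed. These restrictions are omitted below, since they are not needed.

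\begin{corollary}[{\cite[Theorem~3.1]{EF}}] \label{cor:EF}
Let Assumption~\ref{ass} hold and let $\hat\mu>0$. For $0<\mu\le\hat\mu$, let $z\in\ball$ satisfy $\|F_\mu(z)\|=\mathcal{O}(\mu)$. Then there are constants $C^{(1)}\ge\dots\ge C^{(m)}>0$ with $d_i\le C^{(i)}\mu$. Moreover, for $0\le r<m$ and any constant $C^{(r+1)}>0$ with $d_{r+1}\le C^{(r+1)}\mu$, there is $\bar\mu\in(0,\hat\mu]$ such that, for $0<\mu\le\bar\mu$,
\begin{equation} \label{eq:EF}
\|\Delta\hat z^+-\Delta z^+\|\le\frac{MC^{(r+1)}}{1-MC^{(r+1)}\mu}\Big(C_3(1-\sigma^+)\sigma\mu^2+\mathcal{O}(\mu^3)\Big).
\end{equation}
\end{corollary}
\begin{proof}
As $F_\mu(z)$ is bounded on the given range, there is $C$ such that $\|F_\mu(z)\|\le C\mu$ for all $0<\mu\le\hat\mu$. By Lemma~\ref{lem:location}, $d_m\le\dots\le d_1\le K\mu$. Thus the constants $C^{(i)}$ exist, and a constant that is valid for one index is valid for all larger indices. Choose a positive $\bar\mu\le\hat\mu$ with $2K\bar\mu<\delta$ and $MC^{(r+1)}\bar\mu<1$. The denominator in \eqref{eq:EF} then lies in $(0,1)$, so \eqref{eq:main} implies \eqref{eq:EF}, with $\frac12MK^2\mu^3$ as the remainder.
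\end{proof}

The condition $\mu<\delta/(2K)$ served only to place $z^+$ and $\bar z^+$ in the ball. It may be replaced by the conditions used in the proof in \cite{EF}, namely $z^+\in\ball$ and $MC^{(r+1)}\mu<1$. Then \eqref{eq:newton} is unchanged and $\|B^+v\|\ge(1/M-C^{(r+1)}\mu)\|v\|$ for all $v$, so the last step of the proof of Theorem~\ref{thm:main} gives \eqref{eq:EF} directly, with the same remainder.

\subsection{Sharpness of the orders}
Neither power of $\mu$ can be improved, for any $r<m$. Let $n=m$, $H=A=I$, $b=0$ and $c=e$, so that $z^*=(0,e,0)$ satisfies Assumption~\ref{ass}. For small $t>0$, take $z=(te,(1+t)e,te)$ and $\mu=t(1+t)$, which gives $F_\mu(z)=0$. The systems \eqref{eq:first} and \eqref{eq:second} separate by constraint index, and their first two block rows force the three blocks of each direction to be equal. In particular,
\[
\Delta\hat z=h(e,e,e),\qquad h=-\frac{(1-\sigma)\mu}{1+2t}.
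\]
By \eqref{eq:residual}, each component of the third block of $F_{\mu^{++}}(z^+)$ equals $R=(1-\sigma^+)\sigma\mu+h^2$. Every component of $\Delta\hat z^+$ is thus $-R/(1+2t+2h)$. The components of $\Delta z^+$ have this value for constraint indices $i\le r$, and the value $-R/(1+2t)$ for $i>r$. Hence
\[
\|\Delta\hat z^+-\Delta z^+\|=\frac{2\sqrt{3(m-r)}\,|h|\,R}{(1+2t)(1+2t+2h)} .
\]
For fixed $\sigma$ and $\sigma^+$, this is $\Theta(\mu^2)$ if $\sigma^+<1$ and $\Theta(\mu^3)$ if $\sigma^+=1$.

\subsection{Relation to previous work}
The update \eqref{eq:update}, the facts \eqref{eq:facts} and the bound \eqref{eq:EF} are due to Ek and Forsgren \cite{EF}. Both their proof and ours bound the error by a multiple of $\|E^+\|\,\|\Delta\hat z^+\|$, as is standard for perturbed linear systems. The proofs differ in how $\|\Delta\hat z^+\|$ and the multiple are obtained.

To bound $\|\Delta\hat z^+\|$, the proof in \cite{EF} takes a Lipschitz continuous barrier trajectory $z^\mu$ from the implicit function theorem, and a comparison of $\|F_\mu(z)\|$ with $\|z-z^\mu\|$ from Byrd, Liu and Nocedal \cite{BLN}. It then chains two Newton error estimates through the points $z^\mu$, $z^{\mu^+}$ and $z^{\mu^{++}}$. Here all of this is replaced by the identity \eqref{eq:residual}. The multiple is obtained in \cite{EF} by summing a Neumann series, which is the source of the denominator in \eqref{eq:EF}. Here it is $M$, because $\bar z^+\in\ball$.

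The identities that we use are not new. The expansion \eqref{eq:expand} underlies Mehrotra's corrector \cite{Meh} and is routine in complexity analyses of interior-point methods, see, e.g., Gondzio \cite[Eq.~(13)]{Gon}. Gondzio and Sobral \cite[Eqs.~(9)--(11)]{GS22} apply it to a Newton step followed by a Broyden step. Bounding one Newton step by the square of the previous one, without reference to a root, is the idea of the Newton--Mysovskii theorem \cite[Ch.~12]{OR}. The midpoint identity \eqref{eq:midpoint} is the device in Oda's proof of Wang's theorem on the Jacobian conjecture in degree two, see \cite{BCW}. The contribution of this note is to combine these into a direct proof of \eqref{eq:main}.

\section{Conclusion} \label{sec:conclusion}
We have shown that the error bound of Ek and Forsgren follows from a bound on the inverse Jacobian near the solution and the exact expansion of $\lambda\cdot s$. The argument removes the denominator from their estimate, makes the remainder explicit, and shows that $z^+\in\ball$ holds automatically for small $\mu$. It relies on $F_\mu$ being quadratic. For a general nonlinear program, \eqref{eq:expand} and \eqref{eq:midpoint} would contain further remainder terms.

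\appendix
\section{Appendix}
\subsection*{Proof of Lemma~\ref{lem:nonsingular}}
\begin{proof}
Suppose that $F'(z^*)\Delta z=0$, that is,
\[
H\Delta x=A^T\Delta\lambda,\qquad \Delta s=A\Delta x,\qquad s^*\cdot\Delta\lambda+\lambda^*\cdot\Delta s=0 .
\]
For each $i$, exactly one of $\lambda_i^*$ and $s_i^*$ is nonzero. The last equation therefore gives $\Delta s_i=0$ for $i\in\mathcal A$ and $\Delta\lambda_i=0$ for $i\notin\mathcal A$. Hence $A_{\mathcal A}\Delta x=0$ and $\Delta x^TH\Delta x=\Delta s^T\Delta\lambda=0$, so $\Delta x=0$ by positive definiteness. It follows that $\Delta s=0$ and $A_{\mathcal A}^T\Delta\lambda_{\mathcal A}=0$, and linear independence gives $\Delta\lambda=0$. Thus $F'(z^*)$ is nonsingular. The lemma follows by continuity of $F'$ and of matrix inversion.
\end{proof}

\end{document}
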